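# Local Safe Screening Rules for $\ell_0$-Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The screening rules of Atamtürk and Gómez fix a feature when its reduced cost exceeds the gap between an upper bound and the perspective relaxation. This gap accumulates over the whole model, and the rules discard nothing once it reaches the price of one feature. We replace the gap by a separate threshold for each feature. The thresholds never exceed the gap, and all of them are computed in nearly linear time on the correlation graph of the features. For discarding features in the regularized problem, they are the best possible given their input, up to a factor that is constant for designs with sparse columns. On every bounded-degree design with sufficiently small constant noise level and signal density, the new rules discard nearly all features, in a regime where the original rule discards none. A variant handles dense designs, including instances on which the optimal perspective relaxation cannot fix a single variable.

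## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and $\gamma>0$, we consider two forms of sparse ridge regression:

$$\min_{x}\ \|y-Ax\|^2+\tfrac1\gamma\|x\|^2+\mu\|x\|_0, \tag{REG}$$

$$\min_{x}\ \|y-Ax\|^2+\tfrac1\gamma\|x\|^2\quad\text{s.t. }\|x\|_0\le k. \tag{CARD}$$

Here $\|\cdot\|$ is the Euclidean norm, $\mu\ge0$ and $1\le k<n$. Both problems are NP-hard, so it pays to settle as many features as possible before enumeration begins.

Safe screening originates with the lasso (El Ghaoui et al., 2010). Atamtürk and Gómez (2020) brought it to $\ell_0$-regression. Let $x^*$ solve the perspective relaxation of (REG), let $\delta_i=(A_i'(y-Ax^*))^2$, and let $G$ be the difference between an upper bound and the relaxation value. They prove that the indicator $z_i$ of feature $i$ satisfies

$$z_i=0\ \text{ if }\ \mu-\gamma\delta_i>G,\qquad z_i=1\ \text{ if }\ \gamma\delta_i-\mu>G \tag{1}$$

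in every optimal solution, and they give a similar rule for (CARD).

These rules have been carried over to logistic regression (Deza and Atamtürk, 2022), branch-and-bound nodes (Guyard et al., 2022) and portfolio selection (Wada et al., 2026). Tan and Wang (2025) derive cuts on several indicators at once, and Hou et al. (2026) obtain rules from a stronger semidefinite relaxation. All of these tests compare a score with the gap of an entire problem. The weakness is visible in (1): the score for discarding a feature is at most $\mu$, whereas $G$ can grow linearly with $n$.

Other work uses the graph of $A'A$. Xu et al. (2026) add coordinatewise optimality conditions to the formulation, and Bhathena et al. (2026) use dynamic programming for bounded treewidth. Closest to our purpose, Fattahi and Gómez (2026, Lemma 2) fix variables of banded problems to zero where an exponentially weighted sum of the linear coefficients is small. Graphlet screening (Jin et al., 2014) tests small connected sets of features, with statistical guarantees rather than certificates. Our rules apply to any graph and contain (1).

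### Contributions and outline

We show that a feature need only be compared with the part of the gap that can reach it through correlated features, each of which charges its own reduced cost.

* Propositions 1 and 2 strengthen the two rules of Atamtürk and Gómez. They hold for every design and do not require an exact solution of the relaxation.
* Propositions 3 and 4 compare the thresholds for (REG) with the best possible ones. The loss is essentially a factor $2$ for banded designs and a factor $s$ for columns with $s$ nonzeros.
* Propositions 5 and 6 show that the fraction of discarded features can rise from zero to nearly one, both against (1) and against semidefinite bounds.

Several tools are borrowed. Exchanging two solutions on a connected component is the idea behind cluster moves (Houdayer, 2001) and partition crossover (Tinós et al., 2015). The growth procedure below is the moat-growing method of Goemans and Williamson (1995) for prize-collecting Steiner trees, in its node-weighted form (see Byrka et al., 2016). Related cluster growth is used in decoding (Delfosse and Nickerson, 2021). Our contribution is to show that one run of this procedure, with local gaps as prizes, gives safe and nearly optimal thresholds for all features.

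Section 2 defines the local gaps. Section 3 states and derives the rules, Section 4 analyzes their strength, and Section 5 concludes.

## 2. Perspective formulations & local gaps

Let

$$F(x,z)=\|y-Ax\|^2+\frac1\gamma\sum_{j}\frac{x_j^2}{z_j}+\mu\sum_j z_j,$$

where $0/0=0$ and $x_j^2/0=+\infty$ for $x_j\neq0$. A *solution* is a pair $(x,z)\in\mathbb R^n\times\{0,1\}^n$ with $x_j(1-z_j)=0$ for all $j$. Problem (MIPR) minimizes $F$ over solutions. Problem (MIPC) minimizes $F-\mu\sum_jz_j$ over solutions with $\sum_j z_j\le k$. They model (REG) and (CARD), and have values $\zeta_R$ and $\zeta_C$. Allowing all $(x,z)\in\mathbb R^n\times[0,1]^n$ gives the perspective relaxations (CR) and (CC), with values $\zeta_{CR}$ and $\zeta_{CC}$.

Fix any $x^*\in\mathbb R^n$. Put $Q=A'A$, $\varepsilon^*=y-Ax^*$, $c=A'\varepsilon^*$ and $\delta_j=c_j^2$. Expanding the squared error around $x^*$ shows that every solution satisfies

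$$F(x,z)=\zeta_0+\sum_j\varphi_j(x_j,z_j)+\|A(x-x^*)\|^2, \tag{2}$$

where $\zeta_0=\|\varepsilon^*\|^2+2c'x^*-\sum_j(\gamma\delta_j-\mu)^+$ and

$$\varphi_j(0,0)=(\gamma\delta_j-\mu)^+,\qquad \varphi_j(x_j,1)=(\mu-\gamma\delta_j)^++\tfrac1\gamma(x_j-\gamma c_j)^2 .$$

The squared error has gradient $-2c$ at $x^*$. Hence $(x^*,z^*)$ solves (CR) if and only if each $(x_j^*,z_j^*)$ minimizes $x_j^2/(\gamma z_j)-2c_jx_j+\mu z_j$, that is,

$$x^*_j=\gamma c_jz_j^*,\qquad z^*_j=1\text{ if }\gamma\delta_j>\mu,\qquad z_j^*=0\text{ if }\gamma\delta_j<\mu. \tag{3}$$

In that case $\zeta_0=\zeta_{CR}$. If $x^*$ solves (CC), the same linearization gives $\zeta_{CC}=\|\varepsilon^*\|^2+2c'x^*-\gamma\sum_{l\le k}\delta_{[l]}$, where $\delta_{[l]}$ is the $l$-th largest entry of $\delta$. Then $\zeta_0-\mu k=\zeta_{CC}$ for all $\mu\in[\gamma\delta_{[k+1]},\gamma\delta_{[k]}]$.

*Reduced costs.* Fix a solution $(\bar x,\bar z)$ and let $G=F(\bar x,\bar z)-\zeta_0$. Fix also an allowance $h\ge0$ for correlations that will be ignored. The reader may take $h=0$ at first. The minima of $\varphi_j-2h|x_j-x_j^*|$ for $z_j=0$ and for $z_j=1$ are

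$$\pi_j^0=(\gamma\delta_j-\mu)^+-2h|x_j^*|,\qquad \pi_j^1=(\mu-\gamma\delta_j)^+-\gamma h^2-2h|\gamma c_j-x^*_j| .$$

Define

$$r_j=\pi_j^1-\pi_j^0,\qquad p_j=-\min\{\pi_j^0,\pi_j^1\}\ge0,\qquad P=G+\sum_jp_j .$$

For $h=0$ these are $r_j=\mu-\gamma\delta_j$, $p_j=0$ and $P=G$.

*Correlation graph.* Let $H$ be any graph on the features in which distinct nonadjacent $j,l$ satisfy

$$Q_{jl}=0\quad\text{if }h=0,\qquad\qquad |Q_{jl}|\,P\le 2h^2\quad\text{if }h>0. \tag{4}$$

Connectivity of a set refers to the subgraph of $H$ that it induces. We write $N(S)$ for the features outside $S$ with a neighbor in $S$, and $|H|$ for the number of edges.

*Local gaps.* Let $T=\{j: x_j^*\ne0\text{ or }\bar z_j=1\text{ or }r_j\le0\}$. The connected components of $T$ are called *sources*. The *local gap* of a source $K$ is

$$g_K=\|A_K(\bar x-x^*)_K\|^2+\sum_{j\in K}\Big(\varphi_j(\bar x_j,\bar z_j)+p_j+3h|\bar x_j-x_j^*|\Big).$$

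For $j\notin T$ we have $0\le\varphi_j(0,0)=\pi_j^0=-p_j\le 0$, so these quantities vanish. Thus, if $h=0$, the local gaps add up to $G$.

For a set $U$ of features, write $g(U)=\sum_{K\subseteq U}g_K$ and $r(U)=\sum_{j\in U\setminus T}r_j$.

## 3. Local screening rules for (REG) & (CARD)

The thresholds come from the following procedure, which has a tolerance $\eta\in(0,1]$.

> **Growth procedure.** Maintain a set $W$ of absorbed features, initially $T$. The components of $W$ are the *clusters*. Each cluster has a budget, initially its local gap, and is *active* while the budget is positive.
>
> As time runs, each active cluster spends its budget at unit rate. Each feature $j\notin W$ accumulates *load* at a rate equal to the number of active clusters adjacent to it.
>
> Feature $j$ may be absorbed once its load reaches $r_j/(1+\eta)$, and must be absorbed before its load exceeds $r_j$. Features are absorbed one at a time, and merging clusters pool their budgets. Stop when no cluster is active.

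Let $\tau_S$ be the length of time for which the set $S$ was an active cluster. For a set $I$ of features define

$$\lambda(I)=\sum_{S:\ (S\cup N(S))\cap I\ne\emptyset}\tau_S,\qquad \lambda_i=\lambda(\{i\}).$$

All budgets are eventually spent, so $\sum_S\tau_S=\sum_Kg_K$. In particular, **$\lambda_i\le G$ when $h=0$.**

**Proposition 1 (Local screening rules for REG).** *Every optimal solution of (MIPR) satisfies*

$$z_i=\begin{cases}0,&\text{if } r_i>\lambda_i,\\ 1,&\text{if } -r_i>\lambda_i.\end{cases}$$

*More generally, for every set $I$ of features it satisfies*

$$\sum_{i\in I}\big(r_i^+z_i+(-r_i)^+(1-z_i)\big)\le\lambda(I). \tag{5}$$

**Proposition 2 (Local screening rules for CARD).** *Let the quantities above be computed for any $\mu\ge0$.*

*(a) Suppose $\sum_j\bar z_j=k$. Let $\underline\zeta\le\zeta_R$ and $\Lambda=F(\bar x,\bar z)-\underline\zeta$. Every optimal solution of (MIPC) satisfies*

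$$z_i=\begin{cases}0,&\text{if } r_i>\min\{P,\lambda_i+\Lambda\},\\ 1,&\text{if } -r_i>\min\{P,\lambda_i+\Lambda\}.\end{cases}$$

*(b) Suppose $h=0$ and $(\bar x,\bar z)=0$. Suppose also that there are $k$ features $j$, at pairwise distance at least three in $H$, with $(A_j'y)^2\ge\mu(\|A_j\|^2+1/\gamma)$. Then every optimal solution of (MIPC) has $z_i=0$ whenever $r_i>\lambda_i$.*

With $h=0$ and $x^*$ optimal for (CR), Proposition 1 is rule (1) with $G$ lowered to $\lambda_i$. With $h=0$ and $x^*$ optimal for (CC), the choices $\mu=\gamma\delta_{[k]}$ and $\mu=\gamma\delta_{[k+1]}$ in Proposition 2(a) give the two cardinality rules of Atamtürk and Gómez, with $G$ lowered to $\min\{G,\lambda_i+\Lambda\}$. In both comparisons the upper bound is the value of $(\bar x,\bar z)$. Since the rules hold for all optimal solutions, fixings obtained from different inputs can be combined.

Section 3.1 treats the running time, and Section 3.2 contains the proofs.

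### 3.1. Computational cost

*Building the graph.* For $h=0$ one can join the columns that share a nonzero row. This graph is independent of $y,\gamma,\mu$ and $k$.

For dense designs one takes $h>0$ and thresholds $Q$. To see what (4) permits, let $x^*$ solve (CR), let $t=\sqrt{\mu/\gamma}>0$, and let $h=\epsilon t$ with $0<\epsilon\le1$. By (3), $p_j\le(2\epsilon+\epsilon^2)\mu$, and $p_j=0$ unless $|c_j|>(1-\epsilon)t$. If $n_\epsilon$ features satisfy the last inequality, we may omit all pairs with

$$\gamma|Q_{jl}|\le\frac{2\epsilon^2}{G/\mu+3\epsilon n_\epsilon}.$$

*Obtaining bounds.* Any heuristic supplies $(\bar x,\bar z)$. For Proposition 2(b), one can look for $k$ separated features greedily and then take the largest admissible $\mu$. Proposition 2(a) improves on the global threshold only with a lower bound better than $\zeta_0$. Proposition 1 helps here: for $h=0$, (MIPR) separates over the components of the surviving features, and these can be bounded or solved independently.

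*Growing the clusters.* Given $x^*$, $(\bar x,\bar z)$ and $H$, the numbers $r_j$ and $g_K$ take linear time in the size of $A$ and $H$. All $\lambda_i$ can then be computed in

$$O\big((n+|H|)\log n\,\log(n/\eta)\big)$$

arithmetic operations. The implementation combines slack splitting (Hegde et al., 2015) with threshold counting (Cormode et al., 2011).

A *contact* is a pair $(S,j)$ with $S$ a cluster and $j\in N(S)$. If $j$ has degree $d_j$, at most $d_j$ contacts are ever created for it, one for each neighbor in $W$. Feature $j$ works in phases. If a phase begins with load $r_j-\Delta$, each contact signals whenever it has contributed a further $\Delta/(2d_j)$. The phase ends at the $d_j$-th signal. By then the load has grown by at least $\Delta/2$. It has grown by at most $\Delta$, since unsignalled contributions total at most $\Delta/2$. So $j$ can be absorbed after $\lceil\log_2(1+1/\eta)\rceil$ phases, each costing $O(d_j)$ heap operations.

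Each cluster has a clock that runs while it is active, a heap of its contacts' signal times, and a search tree of its contacts. A global heap holds the next event of each active cluster. At a merger, contacts move to the largest of the merging clusters, and duplicates are deleted after their contributions are recorded. Each contact moves at most $\log_2n$ times, at cost $O(\log n)$ per move. Finally, $\lambda_i$ is the load of $i$ plus $\sum_{S\ni i}\tau_S$, and one traversal of the merge forest gives these sums.

### 3.2. Derivation of the local rules

Call $j$ *contrary* in a solution if $z_j=1$ and $r_j>0$, or if $z_j=0$ and $r_j<0$. By the definition of $\pi_j^0$ and $\pi^1_j$,

$$\varphi_j(x_j,z_j)-2h|x_j-x_j^*|\ \ge\ -p_j+|r_j|\cdot\mathbf 1[j\text{ contrary}]. \tag{6}$$

Summing (6) and using (2), every solution with $F(x,z)\le F(\bar x,\bar z)$ satisfies

$$2h\|x-x^*\|_1+\sum_{j\text{ contrary}}|r_j|\le P. \tag{7}$$

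By (4), such a solution also satisfies

$$\sum_{l\ne j,\ l\text{ not adjacent to }j}|Q_{jl}|\,|x_l-x_l^*|\le h\qquad\text{for all }j. \tag{8}$$

For $h=0$, (8) holds for every solution.

#### 3.2.1. Derivation of Proposition 1

**Lemma 1.** *Let $(x,z)$ be a solution satisfying (8), and let $C$ be a component of $T\cup\{j:z_j=1\}$. Let $(\tilde x,\tilde z)$ equal $(\bar x,\bar z)$ on $C$ and $(x,z)$ elsewhere. Then*

$$F(x,z)-F(\tilde x,\tilde z)\ \ge \sum_{j\in C\text{ contrary}}|r_j|-g(C).$$

*Proof.* Put $u=x-x^*$ and $v=\bar x-x^*$. By (2), the left side equals

$$\sum_{j\in C}\big(\varphi_j(x_j,z_j)-\varphi_j(\bar x_j,\bar z_j)\big)+\|A_Cu_C\|^2-\|A_Cv_C\|^2+2\sum_{j\in C}\sum_{l\notin C}(u_j-v_j)Q_{jl}u_l .$$

If $l\notin C$ and $u_l\neq0$, then $l$ lies in another component and has no neighbor in $C$. By (8), the last term is at least $-2h\|u_C\|_1-2h\|v_C\|_1$.

The vector $v$ is supported on $T$, and distinct sources are nonadjacent. Applying (8) to $\bar x$ gives

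$$\|A_Cv_C\|^2\le\sum_{K\subseteq C}\|A_Kv_K\|^2+h\|v_C\|_1.$$

Now drop the term $\|A_Cu_C\|^2$, apply (6), and recall that $p_j=\varphi_j(\bar x_j,\bar z_j)=0$ outside $T$. ∎

Every feature of $C\setminus T$ in Lemma 1 is contrary. An optimal solution must therefore pay for all the features that connect $i$ to the sources it uses. Let $\mathcal C_i$ be the family of connected sets that contain $i$ and contain every source they meet.

**Lemma 2.** *Let $U$ be a union of sets, each belonging to $\mathcal C_i$ for some $i\in I$. Then $g(U)\le\lambda(I)+r(U\setminus I)$.*

*Proof.* Any two clusters that occur in the procedure are nested or disjoint, and each cluster $S$ satisfies $\sum_{S'\subseteq S}\tau_{S'}\le g(S)$. Apply this to the maximal clusters disjoint from $U$. Since $\sum_S\tau_S=\sum_Kg_K$, we get

$$g(U)\le\sum_{S\cap U\ne\emptyset}\tau_S .$$

Suppose $S$ meets $U$ and is not counted in $\lambda(I)$. A path in $U$ leads from $S$ to $I$. Its first vertex outside $S$ lies in $N(S)$, hence in neither $T$ nor $I$. So $\tau_S$ is part of the load of a feature of $U\setminus(T\cup I)$. These loads total at most $r(U\setminus I)$. ∎

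*Proof of Proposition 1.* Let $(x,z)$ be optimal, so that (8) holds. Since $\lambda$ is monotone, it suffices to prove (5) when all members of $I$ are contrary. They then lie in $T\cup\{j:z_j=1\}$. Let $U$ be the union of the components of this set that meet $I$.

For each such component, the left side in Lemma 1 is nonpositive by optimality. Summing and then using Lemma 2,

$$\sum_{i\in I}|r_i|+r(U\setminus I)\le g(U)\le\lambda(I)+r(U\setminus I).$$

This proves (5). The fixing rules are the case $I=\{i\}$. ∎

#### 3.2.2. Derivation of Proposition 2

*Proof of Proposition 2.* Let $(x,z)$ be optimal for (MIPC), and let $i$ be contrary. In case (a), $F(x,z)\le\zeta_C+\mu k\le F(\bar x,\bar z)$. Thus (8) holds in both cases. Lemmas 1 and 2, applied to the component $C$ containing $i$, give

$$F(\tilde x,\tilde z)\le F(x,z)-|r_i|+\lambda_i. \tag{9}$$

(a) By (7), $|r_i|\le P$. Since $\underline\zeta\le F(\tilde x,\tilde z)$, (9) also gives $|r_i|\le\lambda_i+\Lambda$.

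(b) Suppose $r_i>\lambda_i$, and let $d=\sum_{j\in C}z_j$. The solution $(\tilde x,\tilde z)$ selects at most $k-d$ features. By (9), its (MIPC) objective is less than $\zeta_C+\mu d$.

Each selected feature is equal or adjacent to at most one of the $k$ separated features. So we can choose $d$ separated features that are neither selected nor adjacent to a selected feature. Their columns are orthogonal to one another and to $A\tilde x$. Adding such a feature $j$ with its best coefficient lowers the objective by $(A_j'y)^2/(\|A_j\|^2+1/\gamma)\ge\mu$. Adding all $d$ gives a feasible solution of value less than $\zeta_C$, a contradiction. ∎

**Remark 1.** The rules also localize stronger perspective relaxations. Write $A'A+I/\gamma=Q+\operatorname{diag}(1/\gamma_j)$ with $Q\succeq0$ and $\gamma_j>0$, and put $c=A'y-Qx^*$. Then (2) holds with $\gamma_j$ in $\varphi_j$, with $Q$ in place of $A'A$, and with a new constant $\zeta_0$. The proofs of Propositions 1 and 2(a) are unchanged, as are the off-diagonal entries of $Q$.

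## 4. Strength of the rules

### 4.1. Best possible thresholds

Define

$$\Psi_i(a)=\max_{C\in\mathcal C_i}\ \big\{a\,g(C)-r(C\setminus\{i\})\big\}\ \ge 0\qquad(a\ge 0).$$

Let $\alpha\ge1$ bound the number of pairwise nonadjacent neighbors of any vertex of $H$. If $H$ joins columns that share a row and each column has at most $s$ nonzeros, we may take $\alpha=s$. If $H$ joins all indices within a given bandwidth, we may take $\alpha=2$, whatever the bandwidth.

**Proposition 3.** *For every feature $i$, $\ \Psi_i(1)\le\lambda_i\le\Psi_i\big((1+\eta)\alpha\big)$.*

Now let $h=0$ and let $x^*$ solve (CR). The *summary* of an instance consists of $\gamma$, $\mu$, the graph $H$ with each source contracted to a node, the local gaps, and the values $\delta_j$ for $j\notin T$. The growth procedure needs only the summary, and so does the first rule in (1).

**Proposition 4.** *If $i\notin T$ and $r_i<\Psi_i(1)$, then some instance with the same summary has $z_i=1$ in every optimal solution of (MIPR).*

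Thus no safe rule based on the summary can discard $i$ when $r_i<\Psi_i(1)$, while Proposition 1 discards it when $r_i>\Psi_i((1+\eta)\alpha)$.

*Proof of Proposition 3.* The first inequality is Lemma 2. For the second we use reverse deletion and a counting argument of the kind used in node-weighted network design (Chekuri et al., 2012).

*Step 1: choosing $C$.* Run the procedure backwards while maintaining a set $X$. Begin with the component of $i$ in $W\cup\{i\}$ at termination. When undoing the absorption of a feature $j\in X\setminus\{i\}$, let $X'$ be the component of $i$ in $X\setminus\{j\}$. Replace $X$ by $X'$ if $X'$ contains all clusters in $X$ that are active once the absorption is undone. Make no other changes to $X$. Two properties hold throughout:

1. $X$ is connected, contains $i$, and contains every cluster that meets it or is adjacent to it.
2. Every $j\in X\setminus(W\cup\{i\})$ separates $i$ from some active cluster within $X$.

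Both hold at termination. The first persists because clusters only split, and a cluster that meets or is adjacent to $X'$ lies in the same component of $X\setminus\{j\}$. For the second, budgets only grow in reverse time. An active cluster that splits leaves an active part, and active clusters are never removed from $X$. So existing separators keep their property. A feature that leaves $W$ and stays in $X\setminus\{i\}$ has the property by the deletion test.

Let $C$ be the set $X$ at the start of the procedure. Then $C\in\mathcal C_i$. Let $a(\tau)$ be the number of active clusters in $X$ at time $\tau$. The total budget inside $X$ has no jumps, because only clusters with zero budget are removed. Therefore

$$g(C)=\int a(\tau)\,d\tau.$$

At time $\tau$, consider the pairs $(S,j)$ in which $S$ is an active cluster and either $j\in X\cap N(S)$ or $j=i\in S$. By property 1, each such $S$ lies in $X$. Let $b(\tau)$ be the number of pairs. Each $j\in C\setminus(T\cup\{i\})$ always lies in $X$ and is absorbed with load at least $r_j/(1+\eta)$. Hence

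$$\lambda_i+\frac{r(C\setminus\{i\})}{1+\eta}\le\int b(\tau)\,d\tau .$$

It suffices to prove $b(\tau)\le\alpha\,a(\tau)$, since this gives $(1+\eta)\lambda_i\le\Psi_i((1+\eta)\alpha)$.

*Step 2: counting pairs.* Fix $\tau$, contract each cluster in $X$, and root the resulting graph at the node containing $i$. A feature $j\in X\setminus W$ *dominates* a node $v\ne j$ if it lies on every path from $v$ to the root. Of any two dominators of a node, one dominates the other. Also, if $j$ dominates $v$, it dominates every neighbor of $v$ other than $j$.

Call $(S,j)$ *inner* if $j=i$ or $j$ dominates $S$, and *outer* otherwise. Each $S$ is in at most one inner pair. This is clear if $i\in S$. Otherwise, a shortest path from the root to $S$ contains every dominator of $S$ and only one neighbor of $S$. So there are at most $a(\tau)$ inner pairs.

Let $J$ be the set of features that occur in outer pairs. By property 2, each $j\in J$ dominates an active cluster, and hence one of its own neighbors $v$. The clusters in outer pairs with $j$ are distinct from $v$, nonadjacent to $v$, and pairwise nonadjacent. Choosing a neighbor of $j$ in each of them and in $v$ shows that $j$ is in at most $\alpha-1$ outer pairs.

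It remains to show $|J|\le a(\tau)$. For $j\in J$, let $J_j$ be the set of members of $J$ dominated by $j$. We assign to $j$ an active cluster dominated by $j$ and by no member of $J_j$.

If $J_j=\emptyset$, property 2 supplies one. Otherwise take $j'\in J_j$ closest to the root, and an outer pair $(S,j')$. Since $S$ is adjacent to $j'$, it is dominated by $j$. It is not dominated by $j'$. Any other member of $J_j$ dominating $S$ would dominate $j'$ and be closer to the root. So $S$ qualifies.

The assignment is injective, because two dominators of a cluster are comparable. Therefore $b(\tau)\le a(\tau)+(\alpha-1)a(\tau)$. ∎

*Proof of Proposition 4.* Choose $C\in\mathcal C_i$ with $r(C)<g(C)$, and view it in the contracted graph. Put $t=\sqrt{\mu/\gamma}$ and $\xi=\gamma t/4$.

Keep each $j\notin T$, with $c_j=\sqrt{\delta_j}$ and $x_j^*=\bar x_j=\bar z_j=0$. Replace each source $K$ by the following features, all with $c=t$:

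* a *hub*, also denoted $K$, with $x_K^*=\bar x_K=\gamma t$ and $\bar z_K=1$;
* $n_K$ *leaves* $l$, with $x_l^*=\xi$ and $\bar x_l=\bar z_l=0$.

Choose the integer $n_K\geq0$ and $q_K\in(0,1/\gamma]$ so that $n_Kq_K\xi^2=g_K$. The nodes $v$ of the contracted graph are now features. For each, choose a number $b_v\ne0$ close to $\gamma c_v-x_v^*$. For $M>0$ and $0<\nu<\min_Kq_K$, define $Q\succ0$ by

$$\begin{aligned}u'Qu={}&\nu\|u\|^2+\sum_K\ \sum_{l\text{ leaf of }K}(q_K-\nu)\Big(u_l+\xi\frac{u_K}{b_K}\Big)^2+M\sum_{\text{nodes }v\notin C}u_v^2\\&+M\sum_{\text{edges }vv'\text{ in }C}\Big(\frac{u_v}{b_v}-\frac{u_{v'}}{b_{v'}}\Big)^2+\nu\sum_{\text{other edges }vv'}(u_v-u_{v'})^2,\end{aligned}$$

where the edges are those of the contracted graph. Let $A=Q^{1/2}$ and $y=Ax^*+A^{-1}c$. By (3), $x^*$ solves (CR). The graph of $Q$ is the contracted graph with leaves attached to the hubs, and the local gaps are $n_Kq_K\xi^2$. So the summary is unchanged.

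Write $u=x-x^*$. Consider the solution with $z_v=1$ and $u_v=b_v$ at the nodes of $C$, and equal to $(\bar x,\bar z)$ on all other features. The terms with $M$ vanish, and so do the leaf squares at hubs in $C$. By (2), its value exceeds $\zeta_0$ by

$$G-g(C)+r(C)+\frac1\gamma\sum_{v\in C}(x_v^*+b_v-\gamma c_v)^2+O(\nu).$$

Fix first the $b_v$ and then $\nu$ so that this number, $G'$, is less than $G$. It does not depend on $M$.

Suppose that for arbitrarily large $M$ some optimal solution has $z_i=0$, and hence $u_i=0$. These solutions satisfy $u'Qu\le G'$, so they are bounded. Since $C$ is connected, $u_v\to0$ at every node as $M\to\infty$.

A leaf always satisfies $\varphi_l+q_Ku_l^2\ge q_K\xi^2$. Equality holds for $z_l=0$, and the minimum for $z_l=1$ is $9q_K\xi^2/(1+\gamma q_K)$. Summing over the leaves gives $F-\zeta_0\ge G-o(1)$, which contradicts $G'<G$. ∎

### 4.2. Random data

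Let the columns of $A$ have unit norm and at most $s$ nonzeros. Let each share a nonzero row with at most $D$ columns, itself included, and let $H$ join columns that share a row. Then we may take $\alpha=s$, and the largest eigenvalue of $Q$ is at most $D$. Nothing else is assumed about $A$. Columns may coincide, and $H$ may be an expander.

Let $y=A\beta+w$, where all entries of $\beta$ and $w$ are independent. The entries of $w$ are $N(0,\sigma^2)$ with $\sigma>0$, while $|\beta_j|\le b$ and $\Pr(\beta_j\ne0)\le q$. Given $\gamma,\mu,b>0$ and $\rho\in(0,1/2]$, put

$$\kappa=\max\{2s,\gamma D\},\qquad \vartheta=\frac\kappa\mu\log\frac{e\,2^{s/2}D^2}{\rho}.$$

Limits below are for $n\to\infty$ with these parameters fixed.

**Proposition 5.** *Suppose $\sigma^2\le1/(8\vartheta)$ and $q\le e^{-2\vartheta Db^2}/D$. Let $h=0$, let $(\bar x,\bar z)=0$, and let $x^*$ solve (CR).*

*(a) Proposition 1 fixes each feature to zero with probability at least $1-2\rho$.*

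*(b) There is $c_0>0$ such that, with probability tending to one, Proposition 2(b) fixes the same features to zero for all $k\le c_0n$.*

*(c) If $\gamma>1$, then $\zeta_R-\zeta_{CR}\to\infty$ in probability. Hence, with probability tending to one, rule (1) fixes no feature to zero, even with an exact upper bound.*

*Proof.* (a) Let $R(C)$ be the set of rows used by the columns in $C$, and let $Y(C)=\|y_{R(C)}\|^2$. By (3), $T=\{j:r_j\le0\}$.

Suppose $r_i\le\lambda_i$. Then some $C\in\mathcal C_i$ has $r(C)\le2s\,g(C)$. For $i\notin T$ this follows from Proposition 3, and for $i\in T$ we take its source. Add to $C$ all sources adjacent to it, which preserves the inequality. On $R=R(C)$ we now have $y=\varepsilon^*+A_Cx_C^*$. By (3), $c_jx_j^*\ge(\gamma\delta_j-\mu)^+$, so

$$Y(C)=\|\varepsilon^*_R\|^2+2\sum_{j\in C}c_jx_j^*+\|A_Cx_C^*\|^2\ge\|\varepsilon_R^*\|^2+g(C).$$

Consequently,

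$$\mu|C|=\sum_{j\in C}(r_j+\gamma\delta_j)\le2s\,g(C)+\gamma D\|\varepsilon_R^*\|^2\le\kappa Y(C).$$

We finish with a Peierls-type count. For a fixed set $C$ of size $\ell$,

$$Y(C)\le2\|w_{R(C)}\|^2+2Db^2\,\big|\{j\in C\cup N(C):\beta_j\ne0\}\big|.$$

This involves at most $s\ell$ entries of $w$ and $D\ell$ entries of $\beta$. The assumptions give

$$\mathbb E\,e^{\vartheta Y(C)}\le2^{s\ell/2}(1+1/D)^{D\ell}\le(e\,2^{s/2})^\ell.$$

At most $D^{2\ell}$ connected sets of size $\ell$ contain $i$, since each is traced by a walk around a spanning tree. By Markov's inequality,

$$\Pr\big(\exists\text{ connected }C\ni i:\ |C|\ge L,\ \kappa Y(C)\ge\mu|C|\big)\le\sum_{\ell\ge L}\rho^\ell\le2\rho^L. \tag{10}$$

Taking $L=1$ proves (a).

(b) A greedy choice gives at least $n/D^2$ features at pairwise distance at least three. Their values $A_j'y$ are independent. Each is a $N(0,\sigma^2)$ variable plus an independent shift. So each satisfies $(A_j'y)^2\ge\mu(1+1/\gamma)$ with probability at least some constant $c_1>0$. Chebyshev's inequality gives the claim with $c_0=c_1/(2D^2)$.

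(c) Let $t=\sqrt{\mu/\gamma}$. Fix $a\in(t,\sqrt\mu)$ and an integer $L\ge2$. Let $B_j$ be the ball of radius $L$ around $j$ in $H$, and let $\mathcal E_j$ be the event

$$\beta=0\text{ on }B_j\cup N(B_j),\qquad A_j'w\ge a,\qquad\|w_{R(B_j)}\|^2<\mu .$$

Its probability is bounded below by a positive constant independent of $n$, $A$ and $j$. Choose at least $n/D^{2L+2}$ centers $j$ at pairwise distance greater than $2L+2$. Their events are independent, and the expected number $e_n$ that occur tends to infinity.

Let $(x,z)$ be optimal for (MIPR). Every component $C$ of its selected features has $Y(C)\ge\mu|C|$, since otherwise deleting $C$ would lower $F$.

Suppose $\mathcal E_j$ occurs and such a component contains $j$ or a neighbor of $j$. Since $Y(B_j)<\mu$, the component leaves $B_j$. Thus $C'=C\cup\{j\}$ is connected and has size $\ell\ge L+2$. Define $Y'$ like $Y$, but with the entries of $\beta$ and $w$ that appear in $\mathcal E_j$ set to zero. Then

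$$Y'(C')\ge\mu(\ell-2)\ge\mu\ell/\kappa.$$

The function $Y'$ is independent of $\mathcal E_j$ and also satisfies (10). So the expected number of centers in this situation is at most $2\rho^Le_n$.

By the Markov and Chebyshev inequalities, with probability at least $1-8\rho^L-o(1)$ there are at least $e_n/4$ centers where $\mathcal E_j$ occurs and neither $j$ nor a neighbor is selected. At each of them set $x_j=a-t$ and $z_j=(a-t)/(\gamma t)\in(0,1)$. The resulting point is feasible for (CR). By orthogonality the changes in $F$ add up, and each is at most

$$-2a(a-t)+(a-t)^2+2t(a-t)=-(a-t)^2 .$$

Thus $\zeta_R-\zeta_{CR}\ge(a-t)^2e_n/4$. Since $L$ is arbitrary, (c) follows. ∎

### 4.3. Dense designs and semidefinite bounds

The optimal perspective relaxation (Dong et al., 2015) is

$$\min\ \|y\|^2-2y'Ax+\langle A'A+I/\gamma,X\rangle+\mu\sum_jz_j\quad\text{s.t. }X\succeq xx',\ x_j^2\le X_{jj}z_j,\ z\in[0,1]^n .$$

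For (CARD), the last term is replaced by the constraint $\sum_jz_j\le k$. Hou et al. (2026, Theorem 3) show that their relaxation is equivalent to this version. *Probing* solves the relaxation again with one $z_j$ set to $0$ or $1$, and excludes that value if the resulting bound exceeds an upper bound. It subsumes reduced-cost fixing from the same relaxation.

**Proposition 6.** *For each of (REG) and (CARD), there are instances with $H$ connected on which probing fixes no variable, even with an exact upper bound, while the local rules discard a fraction of the features arbitrarily close to one. For (REG), all pairs of columns can be taken to satisfy $A_j'A_l\ge\|A_j\|\|A_l\|/226$.*

*Proof.* Let $\gamma=1$ and $\eta=1/10$. Take integers $L\ge2$ and $N\ge9$ with $N$ divisible by three, and numbers $\theta\in[9/N,1]$ and $\omega\in[0,1/(25N)]$. With $e_l$ the unit vectors of $\mathbb R^{NL}$, the columns are:

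* the *links* $\sqrt\theta\,(e_l+e_{l+1})/2$ for $1\le l<NL$;
* two *twins* $\sqrt\theta\,e_l$ for each $l\in\{L,2L,\dots,NL\}$.

Append a row with all entries $\sqrt\omega$. Let $H$ join columns that share one of the first $NL$ rows.

Let $x_j^*=z_j^*=1/6$ on twins and $0$ on links. Let $y=Ax^*+\varepsilon^*$, where $\varepsilon^*$ is $1/\sqrt\theta$ in rows $L,2L,\dots,NL$ and zero elsewhere. Then $c_j=1$ on twins and $c_j\in\{0,1/2\}$ on links. The fraction of links tends to one as $L\to\infty$.

Consider a point of the perspective relaxation that vanishes on the links and agrees on the two twins $j,j'$ of each pair. It extends to the semidefinite relaxation at the same cost. Indeed, add $(x_j^2/z_j-x_j^2)(e_j-e_{j'})(e_j-e_{j'})'$ to $xx'$ for each pair, and note that $A(e_j-e_{j'})=0$.

*(REG).* Take $\mu=1$, $h=1/10$ and $(\bar x,\bar z)=0$. By (3), $x^*$ solves (CR). Links have $p_j=0$ and $r_j=1-(c_j+h)^2\ge0.64$. Twins have $p_j=h^2+5h/3<0.177$. Also $G=N(\theta+\omega N)/9$, so $P\le N/2$ and (4) holds. The sources are the twin pairs, and

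$$g_K<(\theta+\omega)/9+0.354+0.1<0.57<0.64/(1+\eta).$$

Each link is adjacent to at most one source. Hence no link is absorbed, and Proposition 1 discards them all.

Now drop the last row from the norm in (2). A pair with $\ell\in\{0,1,2\}$ selected twins contributes at least $(\ell-1/3)^2\theta/(1+\ell\theta)\ge\theta/9$. Thus $\zeta_R\ge\zeta_{CR}+1$.

In the semidefinite relaxation, raising one $z_j$ to $1$ costs at most $1$, and setting a pair to zero costs $(\theta+\omega)/9<1$. So no probing bound exceeds $\zeta_R$. The choice $\theta=9/N$, $\omega=1/(25N)$ gives the stated inner products.

*(CARD).* Take $\theta=1$, $\omega=0$ and $k=N/3$. Apply Proposition 2(b) with $\mu=8/9$, the same $x^*$, and one twin from each of $k$ pairs. Here $g_K=1/3$, and links have $r_j\ge23/36$. Again all links are discarded. Each selected twin lowers the objective by at most $8/9$, so

$$\zeta_C\ge16N/9-8k/9=40N/27.$$

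The point $(x^*,z^*)$ is feasible for (CC) with value $4N/3$. Setting three pairs to zero costs $4/3$ and frees one unit of cardinality. If $j$ is a twin, include its pair among the three. We can then give $z_j$ either value. So every probing bound is at most $4N/3+4/3\le40N/27$. ∎

## 5. Conclusion

The gap in the screening rules for $\ell_0$-regression can be replaced by local thresholds at nearly linear cost. With $h=0$ the resulting rules are never weaker than the original ones, and they can remain effective when the gap grows with the dimension.

The gain depends on the correlation graph. If $h=0$ and $H$ is complete, Proposition 1 reduces to (1). Our results are theoretical, and the rules have not been tested computationally. It remains open whether the factor $\alpha$ can be reduced in nearly linear time, and whether (CARD) admits local thresholds without an extra lower bound or a separation hypothesis.

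## References

Atamtürk, A. and Gómez, A. (2020). Safe screening rules for $\ell_0$-regression. arXiv:2004.08773.

Bhathena, A., Fattahi, S., Gómez, A., and Küçükyavuz, S. (2026). Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103.

Byrka, J., Lewandowski, M., and Moldenhauer, C. (2016). Approximation algorithms for node-weighted prize-collecting Steiner tree problems on planar graphs. arXiv:1601.02481.

Chekuri, C., Ene, A., and Vakilian, A. (2012). Node-weighted network design in planar and minor-closed families of graphs. *ICALP*.

Cormode, G., Muthukrishnan, S., and Yi, K. (2011). Algorithms for distributed functional monitoring. *ACM Transactions on Algorithms*, 7(2).

Delfosse, N. and Nickerson, N. H. (2021). Almost-linear time decoding algorithm for topological codes. *Quantum*, 5:595.

Deza, A. and Atamtürk, A. (2022). Safe screening for logistic regression with $\ell_0$–$\ell_2$ regularization. arXiv:2202.00467.

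Dong, H., Chen, K., and Linderoth, J. (2015). Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083.

El Ghaoui, L., Viallon, V., and Rabbani, T. (2010). Safe feature elimination for the lasso and sparse supervised learning problems. arXiv:1009.4219.

Fattahi, S. and Gómez, A. (2026). Probabilistically exact convexification of mixed-integer quadratic optimization with indicators. arXiv:2611.15492.

Goemans, M. X. and Williamson, D. P. (1995). A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317.

Guyard, T., Herzet, C., and Elvira, C. (2022). Node-screening tests for L0-penalized least-squares problem. *ICASSP*. arXiv:2110.07308.

Hegde, C., Indyk, P., and Schmidt, L. (2015). A nearly-linear time framework for graph-structured sparsity. *ICML*.

Hou, D., Nguyen, T. P. D., Toh, K.-C., and Wang, G. (2026). Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs. arXiv:2606.22894.

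Houdayer, J. (2001). A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *European Physical Journal B*, 22:479–484.

Jin, J., Zhang, C.-H., and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, 15. arXiv:1204.6452.

Tan, H. and Wang, G. (2025). Screening cut generation for sparse ridge regression. arXiv:2505.01082.

Tinós, R., Whitley, D., and Chicano, F. (2015). Partition crossover for pseudo-Boolean optimization. *FOGA*.

Wada, N., Ikeda, S., Takano, Y., and Gotoh, J. (2026). Safe screening rules for portfolio optimization with linear and cardinality constraints. arXiv:2608.01871.

Xu, T., Fattahi, S., Gómez, A., and Küçükyavuz, S. (2026). Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385.
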